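# On bilevel linear programs that are easy for every leader under one response model and hard under another

Claude

*Autonomous unpublished manuscript*

**Abstract** Zare, Özaltın and Prokopyev proved that a pessimistic bilevel linear program stays NP-hard when an optimal optimistic solution is given, and vice versa. We show that the same is true when the other model can be solved in polynomial time for *every* linear objective and *every* feasible interval of the leader. Our programs have one leader variable, no coupling constraints, follower data in $\{0,\pm1,\pm2\}$, and reaction sets that are points or segments. Thus, unless P = NP, neither model can be solved or approximated within any factor in polynomial time using an oracle for the other one, as long as the oracle keeps the follower's problem unchanged. We obtain similar separations for the strong-weak and the $\alpha$-pessimistic models. On the positive side, if all reaction sets are parallel to a given subspace of fixed dimension, then polynomially many optimistic problems with the same follower solve the pessimistic problem.

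**Keywords** Bilevel linear programs · Computational complexity · Optimistic and pessimistic solutions · Strong-weak approach · Parametric linear programming

## 1 Introduction

A bilevel linear program (BLP) describes two decision-makers who act in turn. The *leader* chooses $x\in\mathbb X\subseteq\mathbb R^{n_1}$, and the *follower* then solves a linear program (LP) whose right-hand side depends on $x$. His feasible set and his reaction set are

$$Y(x)=\{y\in\mathbb R^{n_2}_+ : Ax+By\le h\},\qquad H(x)=\operatorname{argmax}\{d_2^\top y: y\in Y(x)\}.$$

The leader receives $c^\top x+d_1^\top y$, so she needs a model of how $y$ is selected. Let $\Phi(x)$ be the follower's optimal value and let $L$ be a lower bound on his objective. For $\alpha\in[0,1]$, Zare, Özaltın and Prokopyev [17] consider the suboptimal reaction set

$$H_\alpha(x)=\{y\in Y(x): d_2^\top y\ge\alpha\Phi(x)+(1-\alpha)L\}$$

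and, for $\gamma\in[0,1]$, the problem

$$[(\gamma,\alpha)\text{-BLP}]\qquad f^*_{\gamma,\alpha}=\max_{x\in\mathbb X}f_{\gamma,\alpha}(x),$$

$$f_{\gamma,\alpha}(x)=c^\top x+\gamma\max_{y\in H(x)}d_1^\top y+(1-\gamma)\min_{y\in H_\alpha(x)}d_1^\top y. \tag{1}$$

The pairs $(1,1)$ and $(0,1)$ give the *optimistic* and the *pessimistic* models. The pairs $(\gamma,1)$ give the *strong-weak* model [1, 5], the pairs $(0,\alpha)$ give the *$\alpha$-pessimistic* model, and $(0,0)$ gives the *max–min* problem.

All data and parameters are rational. The leader has no constraints involving $y$, i.e., no coupling constraints. We also assume:

- **A1:** $\mathbb X$ is a nonempty polytope.
- **A2:** $Y(x)$ is nonempty and bounded for every $x\in\mathbb X$.

Then $f_{\gamma,\alpha}$ is continuous and can be evaluated by solving three LPs. We call the data $(A,B,h,d_2)$ a *follower* and the data $(\mathbb X,c,d_1)$ a *leader*. All followers constructed below have $d_2^\top y\ge0$ on $Y(x)$, and for them we take $L=0$.

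BLPs are strongly NP-hard already in the max–min case [8], and their optimistic and pessimistic decision versions belong to NP [3]. Sugishita and Carvalho [15] show that both models are NP-hard with a single leader variable. When coupling constraints are allowed and the number of follower variables is fixed, the optimistic problem is polynomially solvable while the pessimistic one is strongly NP-hard [10]; see also [4].

Our starting point is the main complexity result of [17, Propositions 1 and 4]: each of the two classical models remains NP-hard when an optimal solution of the other is known. Lagos and Prokopyev [13] extend it to the strong-weak model, with optimal solutions of both classical models known.

In these results the known solutions belong to one objective function. A leader who has a solver for one model can do much more, because she can run it repeatedly with other objectives and other bounds on her decision. This is enough to solve both families of hard instances in [17] (see Remark 2). We ask whether it is enough in general, and use the following terminology.

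**Definition 1** Let $(F_m)$ be a sequence of followers with $n_1=1$, constructible in time polynomial in $m$, for which $Y(x)$ is bounded and is nonempty exactly when $x\in[0,1]$.

- The sequence is *tractable* at $(\gamma,\alpha)$ if $(\gamma,\alpha)$-BLP with follower $F_m$ can be solved in polynomial time for all $m$, all intervals $\mathbb X\subseteq[0,1]$, and all $c$ and $d_1$.
- It is *hard* at $(\gamma,\alpha)$ if, for these fixed parameters, it is NP-hard to distinguish $f^*_{\gamma,\alpha}\ge1$ from $f^*_{\gamma,\alpha}\le0$. Here the input is $F_m$ together with $d_1\in\{0,\pm1\}^{n_2}$, while $\mathbb X=[0,1]$ and $c=0$.

We construct four sequences with data in $\{0,\pm1,\pm2\}$, summarized in Table 1.

**Table 1** The four sequences of followers

| Result | Reaction sets $H(x)$ | Tractable at | Hard at |
|---|---|---|---|
| Theorem 1(i) | points or segments | $\alpha=1,\ \gamma\ge\frac12$ | $\alpha=1,\ \gamma<\frac12$ |
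| Theorem 1(ii) | points or segments | $\alpha=1,\ \gamma\le\frac12$ | $\alpha=1,\ \gamma>\frac12$ |
| Theorem 2 | all of $Y(x)$ | $\gamma\in\{0,1\}$ | all other pairs |
| Theorem 3 | points | $\alpha=1$, or $\gamma=1$, or $\gamma=\alpha=0$ | all other pairs |

This gives three contributions.

- First, we strengthen both directions of the result of [17] (Sect. 3). One known solution is replaced by a polynomial algorithm for every leader. At the same time, the hardness is strong, excludes every approximation factor, and holds with one leader variable. To our knowledge, no class of followers was previously known, in any dimension, for which the pessimistic problem is easy for all leader objectives and the optimistic one is NP-hard.

- Second, we strengthen the result of [13] in the same way. We also separate the $\alpha$-pessimistic model, $0<\alpha<1$, from all strong-weak models and the max–min problem together (Sect. 4).

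- Third, we identify a case where re-solving does help (Sect. 5). If all reaction sets are parallel to a given subspace of fixed dimension, then a solver for one level $\gamma$ of the strong-weak model yields solvers for all lower levels.

## 2 Building blocks

### 2.1 A parametric linear program

Let $\tau(x)=2\min\{x,1-x\}$ be the tent map on $[0,1]$, and let $\tau^i$ be its $i$-th iterate. For an integer $N\ge1$ define

$$G=\{j2^{-N}: j=0,\dots,2^N\},\qquad z(x)=\big(1,\,x,\,\tau(x),\dots,\tau^N(x)\big).$$

Let $G_0$ and $G_1$ consist of the grid points with even and odd $j$, respectively. We write vectors of $\mathbb R^{N+2}$ as $z=(\lambda,u_0,\dots,u_N)$ and put

$$\mathcal K=\{z\ge0:\ u_i\le2u_{i-1},\ \ u_i\le2(\lambda-u_{i-1}),\ \ i=1,\dots,N\},$$

$$q(z)=\sum_{i=1}^N4^{-i}u_i,\qquad \rho(x)=x(1-x).$$

The section $Q=\{z\in\mathcal K:\lambda=1\}$ is a limiting case of the Klee–Minty cube [11]. Parametric LPs with exponentially many breakpoints go back to Murty [14]; see [7] for the Klee–Minty cube. Part (iii) of the next lemma is the identity used by Yarotsky [16]. We include the short proof for completeness.

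**Lemma 1**

- (i) *The map $z(\cdot)$ is affine between consecutive grid points, and $\tau^N=p$ on $G_p$ for $p=0,1$.*
- (ii) *$Q$ is the convex hull, and $\mathcal K$ is the conic hull, of the points $z(g)$, $g\in G$.*
- (iii) *$q(z(g))=\rho(g)$ for all $g\in G$.*

*Proof* (i) The map $\tau$ is affine on each half of $[0,1]$. It sends $j2^{-N}$ to $j'2^{-(N-1)}$, where $j'\in\{j,2^N-j\}$ has the same parity as $j$. Both claims follow by induction on $N$, the case $N=0$ being trivial.

(ii) Clearly $z(g)\in Q$. Let $z\in Q$. Adding the two upper bounds on $u_N$ gives $u_N\in[0,1]$, so $u_N$ is a convex combination of $0$ and $1$.

Suppose that $(u_i,\dots,u_N)$ is a convex combination of orbits $(g,\tau(g),\dots,\tau^{N-i}(g))$ with $2^{N-i}g\in\mathbb Z$. The constraints give $u_i/2\le u_{i-1}\le1-u_i/2$. Hence

$$u_{i-1}=(1-\theta)\,u_i/2+\theta\,(1-u_i/2)$$

for some $\theta\in[0,1]$. Extend each orbit backwards by $g/2$ with weight $1-\theta$ and by $1-g/2$ with weight $\theta$. This represents $(u_{i-1},\dots,u_N)$ in the same form, and the claim for $Q$ follows by downward induction on $i$. Finally, $z\in\mathcal K$ and $\lambda=0$ imply $z=0$.

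(iii) Direct substitution gives $\rho(x)=\tau(x)/4+\rho(\tau(x))/4$. Iterating, $\rho(x)=q(z(x))+4^{-N}\rho(\tau^N(x))$. The last term vanishes on $G$ by (i). □

Our followers use up to three copies of $\mathcal K$, combined as in the disjunctive formulation of Balas [2]. Write $\Lambda=\sum_j\lambda^j$ and let

$$Z_k(x)=\Big\{(z^1,\dots,z^k)\in\mathcal K^k:\ \Lambda=1,\ \ \sum_{j=1}^ku_0^j=x\Big\}.$$

By Lemma 1(ii), the elements of $Z_k(x)$ are exactly the tuples

$$z^j=\sum_{g\in G}\pi(j,g)\,z(g),\qquad j=1,\dots,k, \tag{2}$$

where $\pi$ is a probability distribution on $\{1,\dots,k\}\times G$ whose marginal on $G$ has mean $x$. In particular, $Z_k(x)$ is bounded, and it is nonempty exactly for $x\in[0,1]$.

Let $\pi_x$ be the distribution with mean $x$ supported on two consecutive grid points that enclose $x$. It is a point mass if $x\in G$. For a function $\varphi$ defined on $G$, let

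$$\widehat\varphi(x)=\sum_g\pi_x(g)\varphi(g)$$

be its piecewise linear interpolant. By Lemma 1(i), $\sum_g\pi_x(g)z(g)=z(x)$.

**Lemma 2** *Let $(z^1,\dots,z^k)\in Z_k(x)$ be represented as in (2).*

- (i) *If $\varphi$ has nonpositive second differences on $G$, then $\sum_{j,g}\pi(j,g)\varphi(g)\le\widehat\varphi(x)$.*
- (ii) *$\sum_jq(z^j)\le\widehat\rho(x)$, with equality if and only if the marginal of $\pi$ on $G$ is $\pi_x$.*

*Proof* Take two consecutive grid points enclosing $x$. The affine function that agrees with $\varphi$ at these points majorizes $\varphi$ on $G$, and its expectation is $\widehat\varphi(x)$. This proves (i).

For $\varphi=\rho$ the majorization is strict at all other grid points. Thus equality holds exactly when the marginal is supported on the two chosen points, in which case it equals $\pi_x$. Lemma 1(iii) now gives (ii). □

The curve $z(\cdot)$ has $2^N$ pieces, but linear optimization over any part of it is easy.

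**Lemma 3** *Suppose that on each of $G_0$ and $G_1$ the value $\varphi(g)$ is the maximum of at most two given linear forms in $z(g)$. Then $\widehat\varphi$ can be maximized over any interval $\mathbb X\subseteq[0,1]$ in time polynomial in $N$ and the size of the data.*

*Proof* The maximum is attained at an endpoint of $\mathbb X$ or at a grid point, and the endpoints can be evaluated directly. Assume that $\mathbb X$ contains at least two grid points, as otherwise there are at most three candidates. The interval between the first and the last of them is a union of at most $2N$ dyadic intervals $J=[j2^{-r},(j+1)2^{-r}]$ with $r\le N$. It therefore suffices to maximize one linear form in $z(g)$ over $g\in J\cap G_p$.

If $r\ge1$, then $J$ lies in one half of $[0,1]$. The map $\tau$ is a bijection of this half onto $[0,1]$ and carries $J$ onto a dyadic interval of twice the length. By induction, the condition $x\in J$ is equivalent to prescribing, for each $i=1,\dots,r$, a closed half of $[0,1]$ that contains $\tau^{i-1}(x)$. For the point $z(x)$, this prescribes one of the equations $u_i=2u_{i-1}$ and $u_i=2(1-u_{i-1})$.

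These $r$ equations and $u_N=p$ define a face of $Q$. By Lemma 1, this face is the convex hull of $\{z(g):g\in J\cap G_p\}$. An optimal vertex of the face can be found in polynomial time, and its coordinate $u_0$ is the required grid point. □

### 2.2 Encoding an NP-complete problem

We reduce from the following NP-complete problem [6].

**EXACT COVER BY 3-SETS:** Given a family $\mathcal C$ of three-element subsets of $\{1,\dots,m\}$, $m\ge3$, does some subfamily partition $\{1,\dots,m\}$?

Let $C_1,\dots,C_n$, with $n=\binom m3$, be *all* three-element subsets. As in Karp's reduction to the knapsack problem [9], put

$$s_i=\sum_{\nu\in C_i}(n+1)^{\nu-1},\qquad K=\sum_{\nu=1}^m(n+1)^{\nu-1},\qquad W=\sum_{i=1}^ns_i .$$

No carries occur in base $n+1$. Hence $\beta\in\{0,1\}^n$ satisfies $\sum_is_i\beta_i=K$ if and only if the sets $C_i$ with $\beta_i=1$ form a partition. Note that $K\le W$ and $n\le W$. From now on we fix

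$$\ell=\lceil\log_2(10W)\rceil,\qquad N=n\ell,\qquad M=4^{N+1}W .$$

Both $N$ and $\log M$ are bounded by polynomials in $m$.

The idea of storing many bits in one leader variable is due to Sugishita and Carvalho [15], who use ternary digits. We use approximate bits that are coordinates of $z(x)$, so that Lemma 3 remains available. Write $w_i=u_{(i-1)\ell}$ and $v_i=u_{(i-1)\ell+1}$, and define

$$a(z)=\sum_{i=1}^ns_iw_i-K\lambda,\qquad b(z)=\sum_{i=1}^ns_iv_i+2\sum_{i:\,C_i\notin\mathcal C}w_i,$$

$$\eta(x)=|a(z(x))|+b(z(x)).$$

The form $a$ depends only on $m$. The family $\mathcal C$ enters through $b$, which will appear only in the leader's objective. On $Q$ we have $|a|\le W$ and $0\le b\le3W$, so $0\le\eta\le4W$.

**Lemma 4**

- (i) *If the answer for $\mathcal C$ is "yes," then $\eta(g)\le\frac12$ for some $g\in G_0$.*
- (ii) *If the answer is "no," then $\eta(x)\ge1$ for all $x\in[0,1]$.*

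*Proof* (i) Let $\beta$ be the incidence vector of an exact cover from $\mathcal C$. Set $x_{n+1}=0$ and

$$x_i=\beta_i+(1-2\beta_i)2^{-\ell}x_{i+1},\qquad i=n,\dots,1.$$

Then $x_i\in[0,1]$ and $\tau^r(x_i)=2^{r-\ell}x_{i+1}$ for $1\le r\le\ell$. The point $g=x_1$ is a multiple of $2^{-N}$ with $\tau^N(g)=0$, so $g\in G_0$. At $z(g)$ we have $w_i=x_i$, and therefore $|w_i-\beta_i|\le2^{-\ell}$ and $v_i\le2^{1-\ell}$. Consequently,

$$\eta(g)\le(W+2W+2n)2^{-\ell}\le5W2^{-\ell}\le\tfrac12.$$

(ii) At $z(x)$, round each $w_i$ to a nearest $\beta_i\in\{0,1\}$. Since $v_i=\tau(w_i)$, we have $|w_i-\beta_i|=v_i/2$. If $\beta_i=1$ for some $C_i\notin\mathcal C$, then $b\ge2w_i\ge1$. Otherwise $\sum_is_i\beta_i-K$ is a nonzero integer, and $|a|\ge1-\sum_is_iv_i/2\ge1-b$. □

### 2.3 Removing large coefficients

We first write our followers with large coefficients. Each of them will have the following form.

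- **(F)** The follower depends only on $m$. Apart from $\Lambda=1$ and $\sum_ju_0^j=x$, his constraints are homogeneous in $y$, do not involve $x$, and have integer coefficients of absolute value at most $mM$. The vector $Md_2$ is integral, and $\|d_2\|_\infty\le1$.

For hardness at a pair $(\gamma,\alpha)$ we will verify the following gap condition.

- **(G)** There are constants $\kappa,C>0$ and a positive integer $D$, depending only on $(\gamma,\alpha)$, with the following property. For all large $m$, one can compute from $\mathcal C$ in polynomial time a vector $d_1$ such that $Dd_1$ is integral and $\|d_1\|_\infty\le CmM$. Moreover, for $\mathbb X=[0,1]$ and $c=0$, we have $f^*_{\gamma,\alpha}\ge\kappa/2$ if the answer is "yes" and $f^*_{\gamma,\alpha}\le0$ if it is "no."

Large numbers are then removed by chains of auxiliary variables, a device also used in [15, Remark 2].

**Lemma 5** *A polynomial-time constructible sequence of followers of the form (F) can be transformed in polynomial time into a sequence with data in $\{0,\pm1,\pm2\}$. The new sets $Y(x)$ and $H_\alpha(x)$ are the images of the old ones under one injective linear map. The new sequence is tractable wherever the old one is, and it is hard wherever the old one satisfies (G).*

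*Proof* Let $R=\lceil\log_2(m^2M)\rceil$. Replace each variable $y_i$ by $y_{i,0},\dots,y_{i,R-1}$, where $y_{i,0}$ plays the role of $y_i$, and impose $y_{i,r+1}=2y_{i,r}$. For an integer $p$ with $|p|<2^R$, the term $py_i$ is then a signed sum of distinct new variables.

Rewrite the constraints and the objective $Md_2$ in this way. Since $L=0$, scaling $d_2$ does not affect $H_\alpha$. Every linear objective in the new variables is a linear objective of polynomial size in the old ones, so tractability is preserved.

Under (G), replace $D$ by a multiple with $D\kappa\ge2$. For $m>CD$, the entries of $Dd_1$ are integers smaller than $2^R$ in absolute value. Hence $Dd_1$ can be rewritten with coefficients $0,\pm1$. The resulting optimal value is at least $1$ for "yes" instances and at most $0$ for "no" instances. Excluding finitely many values of $m$ does not affect NP-hardness. □

Each hard objective below is a combination of boundedly many integral linear forms with entries of order at most $mM$, with rational weights that depend only on $(\gamma,\alpha)$. Note in particular that $Mq$ is such a form. The size and integrality requirements in (G) therefore hold, and we only need to check the gap.

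## 3 Separating the optimistic and the pessimistic models

In this section $\alpha=1$, and we write $f_\gamma$ for $f_{\gamma,1}$. We address two questions:

- Can the pessimistic problem be hard when the optimistic one is easy for every leader?
- Can the optimistic problem be hard when the pessimistic one is easy for every leader?

With many leader variables, the first question is answered by $d_2=0$. The optimistic problem is then an LP and the pessimistic one is the max–min problem of [8]. This example has no analogue with one leader variable, where the max–min problem is easy (see Sect. 4), and it says nothing about the second question.

Consider the follower

$$\max\big\{q(z^1)+q(z^2):\ (z^1,z^2)\in Z_2(x),\ \ u^2_N=0\big\}. \tag{3}$$

At even grid points he is indifferent between the two copies. An optimistic leader thus maximizes the larger of two linear forms, and a pessimistic leader the smaller. The latter is a familiar source of hardness in robust optimization with two scenarios [12].

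**Lemma 6** *For follower (3):*

- (i) *every reaction set is a point or a segment;*
- (ii) *the sequence is tractable at $(\gamma,1)$ for $\gamma\ge\frac12$;*
- (iii) *condition (G) holds at $(\gamma,1)$ for $\gamma<\frac12$.*

*Proof* (i) In representation (2), the constraint $u_N^2=0$ means that $\pi(2,g)=0$ for $g\in G_1$. The point $(z(x),0)$ is feasible and has value $\widehat\rho(x)$. By Lemma 2(ii), the optimal responses are the feasible points whose marginal is $\pi_x$.

Let $g_0\in G_0$ and $g_1\in G_1$ be consecutive grid points enclosing $x$. Then

$$H(x)=\Big\{\big(\pi_x(g_1)z(g_1)+\theta z(g_0),\ (\pi_x(g_0)-\theta)z(g_0)\big):\ 0\le\theta\le\pi_x(g_0)\Big\}. \tag{4}$$

(ii) Any leader objective can be written as $cx+e_1(z^1)+e_2(z^2)$ with linear forms $e_1,e_2$. By (4), $f_\gamma=\widehat\varphi$, where

$$\varphi(g)=cg+\begin{cases}\frac12(e_1+e_2)+\big(\gamma-\frac12\big)|e_1-e_2|, & g\in G_0,\\[2pt] e_1, & g\in G_1,\end{cases} \tag{5}$$

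and the forms are evaluated at $z(g)$. For $\gamma\ge\frac12$, the first case is a maximum of two linear forms in $z(g)$. Hence Lemma 3 applies.

(iii) Let $\kappa=1-2\gamma\in(0,1]$ and $c=0$, and take

$$e_1=\kappa(\lambda-b)-(W+1)u_N+a,\qquad e_2=\kappa(\lambda-b)-(W+1)u_N-a .$$

On $G_0$, formula (5) gives $\varphi=\kappa(1-\eta)$. On $G_1$ it gives $\varphi\le\kappa-(W+1)+W\le0$. Since $\widehat\varphi$ attains its maximum on $G$, Lemma 4 yields the gap. □

For the second question, consider the follower

$$\max\big\{q(z):\ z\in Z_1(x),\ \ |a(z)|\le t\le2W\lambda-|a(z)|\big\}. \tag{6}$$

The condition on the additional variable $t$ consists of four linear inequalities.

**Lemma 7** *For follower (6):*

- (i) *every reaction set is a point or a segment;*
- (ii) *the sequence is tractable at $(\gamma,1)$ for $\gamma\le\frac12$;*
- (iii) *condition (G) holds at $(\gamma,1)$ for $\gamma>\frac12$.*

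*Proof* (i) Since $|a|\le W$ on $Q$, the value $t=W$ is feasible for every $z\in Z_1(x)$. Lemma 2(ii) therefore gives

$$H(x)=\big\{(z(x),t):\ |t-W|\le W-|a(z(x))|\big\}.$$

(ii) For a leader objective $cx+e(z)+\delta t$ we obtain

$$f_\gamma(x)=cx+e(z(x))+\delta W+(2\gamma-1)\,|\delta|\,\big(W-|a(z(x))|\big). \tag{7}$$

If $\gamma\le\frac12$, then the coefficient of $|a(z(x))|$ is nonnegative. Thus $f_\gamma$ is the maximum of two linear forms in $z(x)$. Each of them equals its own interpolant by Lemma 1(i). We maximize both over $\mathbb X$ by Lemma 3 and keep the better solution.

(iii) Let $\kappa=2\gamma-1$, and take $c=0$, $\delta=1$ and $e=\kappa\big((1-W)\lambda-b\big)-W\lambda$. Then (7) becomes $f_\gamma=\kappa(1-\eta)$, and Lemma 4 yields the gap. □

Followers (3) and (6) have the form (F). Lemmas 5–7 now give our main result.

**Theorem 1** *There are two sequences of followers with one leader variable, data in $\{0,\pm1,\pm2\}$, and reaction sets that are points or segments, such that:*

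- (i) *the first is tractable at $(\gamma,1)$ for all $\gamma\ge\frac12$, including the optimistic model, and hard for all $\gamma<\frac12$, including the pessimistic model;*
- (ii) *the second is tractable at $(\gamma,1)$ for all $\gamma\le\frac12$, including the pessimistic model, and hard for all $\gamma>\frac12$, including the optimistic model.*

An *oracle* for a model receives any leader $(\mathbb X,c,d_1)$ satisfying A1 and A2, and returns an optimal solution for this leader and the follower of the instance at hand. An algorithm that uses the oracle must work whichever optimal solution is returned. We say that an algorithm *approximates* a model if it finds a decision of positive value whenever the optimal value is at least $1$. Every exact algorithm does this, and so does every algorithm with a multiplicative guarantee.

**Corollary 1** *Unless P = NP, no polynomial-time algorithm with an optimistic oracle approximates the pessimistic model, and none with a pessimistic oracle approximates the optimistic model. This holds already for the followers of Theorem 1. Unless NP $\subseteq$ P/poly, it also holds when the algorithm receives arbitrary advice of polynomial length that depends only on the follower.*

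*Proof* On the appropriate sequence, tractability lets us answer all oracle calls in polynomial time. Evaluating the returned decision then distinguishes an optimal value of at least $1$ from one of at most $0$. The follower depends only on $m$, and hence so does the advice. In that case we obtain polynomial-size circuits for EXACT COVER BY 3-SETS. □

Propositions 1 and 4 of [17] correspond to the special case of an exact algorithm that makes one oracle call, with the original leader.

**Remark 1** The inapproximability in Corollary 1 is multiplicative. The variables introduced in Lemma 5 can take exponentially large values, and we make no claim about additive errors for instances scaled to the unit cube.

## 4 Strong-weak and suboptimal responses

The function $x\mapsto\min_{y\in Y(x)}d_1^\top y$ is convex. Hence, for $n_1=1$, the max–min problem is solved by comparing the two endpoints of $\mathbb X$. The next two constructions hide $\eta$ inside such a convex function and then cancel the added curvature with a concave term.

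Define the linear forms

$$e_\pm=-Mq-b\pm a-W\lambda,\qquad E_\sigma=e_+(z^1)+e_-(z^2)+\sigma q(z^3),\quad\sigma\ge0.$$

**Lemma 8** *For every $x\in[0,1]$,*

$$\max_{Z_3(x)}E_\sigma=\sigma\widehat\rho(x),\qquad \min_{Z_3(x)}E_\sigma=-M\widehat\rho(x)-\widehat\eta(x)-W .$$

*The maximum is attained at $(0,0,z(x))$.*

*Proof* For $g\in G$ we have $e_\pm(z(g))\le0\le\sigma\rho(g)$. By (2) and Lemma 2(i), $E_\sigma\le\sigma\widehat\rho(x)$, and equality holds at $(0,0,z(x))$.

Let $\varphi=M\rho+\eta+W$. The smallest of the three numbers $e_+(z(g))$, $e_-(z(g))$ and $\sigma\rho(g)$ is $-\varphi(g)$. On $G$, the second differences of $M\rho$ equal $-2M4^{-N}=-8W$. Those of $\eta$ are at most $8W$, because $0\le\eta\le4W$. Lemma 2(i) thus gives $E_\sigma\ge-\widehat\varphi(x)$. Equality is reached by taking the marginal $\pi_x$ and assigning each grid point to a copy with the smallest value. □

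**Theorem 2** *There is a sequence of followers with one leader variable, data in $\{0,\pm1,\pm2\}$ and $d_2=0$ that, for every $\alpha\in[0,1]$, is tractable at $(0,\alpha)$ and $(1,\alpha)$ and hard at $(\gamma,\alpha)$ for all $0<\gamma<1$.*

*Proof* Take $Y(x)=Z_3(x)$ and $d_2=0$, so that $H_\alpha(x)=H(x)=Y(x)$. For $\gamma=1$ the problem is an LP in $(x,y)$, and for $\gamma=0$ it is the max–min problem. Both are tractable.

For $0<\gamma<1$ choose

$$d_1^\top y=E_\sigma+(1-\gamma)(W+1)\Lambda,\qquad\sigma=\frac{(1-\gamma)M}{\gamma}. \tag{8}$$

By Lemma 8,

$$f_{\gamma,\alpha}=\gamma\sigma\widehat\rho-(1-\gamma)(M\widehat\rho+\widehat\eta+W)+(1-\gamma)(W+1)=(1-\gamma)(1-\widehat\eta).$$

Lemma 4 gives (G) with $\kappa=1-\gamma$, and Lemma 5 completes the proof. □

In Theorem 2 every feasible response is optimal. We next consider the opposite extreme, where there are no ties and the hardness comes only from suboptimal responses.

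**Theorem 3** *There is a sequence of followers with one leader variable, data in $\{0,\pm1,\pm2\}$ and a unique optimal response to each $x\in[0,1]$ that is tractable at $(\gamma,\alpha)$ if $\alpha=1$, or $\gamma=1$, or $\gamma=\alpha=0$, and hard at every other pair.*

*Proof* Let $\psi=\lambda^3+q(z^1)+q(z^2)+q(z^3)$ and consider the follower

$$\max\big\{\psi+t:\ (z^1,z^2,z^3)\in Z_3(x),\ \ 0\le t\le m\Lambda\big\}. \tag{9}$$

It has the form (F). By Lemma 2(ii), $0\le\psi\le1+\widehat\rho(x)\le\frac54$. The value $1+\widehat\rho(x)$ is attained only at $(0,0,z(x))$. Hence

$$H(x)=\{(0,0,z(x),m)\},\qquad\Phi(x)=1+m+\widehat\rho(x).$$

If $\alpha=1$ or $\gamma=1$, then $f_{\gamma,\alpha}$ is a linear form in $z(x)$, and Lemma 3 applies. The pair $(0,0)$ is the max–min problem. This proves the tractability claims.

Suppose that $\alpha=0$ and $0<\gamma<1$, and use objective (8). We have $H_0(x)=Y(x)$, and the unique optimal response attains the maximum in Lemma 8. So $f_{\gamma,0}=(1-\gamma)(1-\widehat\eta)$, exactly as in the proof of Theorem 2.

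Finally, suppose that $0<\alpha<1$ and $0\le\gamma<1$, and let $m\ge2/\min\{\alpha,1-\alpha\}$. Put

$$\mu=\frac{(1-\gamma)M}{\gamma+(1-\gamma)\alpha},\qquad E=\mu(\psi+t)+E_0 .$$

On $H(x)$ we have $E=\mu\Phi(x)$. We claim that

$$\min_{H_\alpha(x)}E=\mu\alpha\Phi(x)-M\widehat\rho(x)-\widehat\eta(x)-W. \tag{10}$$

The inequality "$\ge$" follows from $\psi+t\ge\alpha\Phi(x)$ and Lemma 8. For the converse, take a minimizer of $E_0$ over $Z_3(x)$ and set $t=\alpha\Phi(x)-\psi$. By the choice of $m$,

$$t\ge\alpha m-\tfrac54\ge0,\qquad t\le\alpha\big(m+\tfrac54\big)\le m .$$

This point lies in $H_\alpha(x)$ and attains the value in (10).

Now choose

$$d_1^\top y=E+(1-\gamma)\big(W+1-M(1+m)\big)\Lambda .$$

By (10) and the definition of $\mu$,

$$f_{\gamma,\alpha}=(1-\gamma)\Big[M\Phi-M\widehat\rho-\widehat\eta-W+W+1-M(1+m)\Big]=(1-\gamma)(1-\widehat\eta).$$

In both cases Lemma 4 gives (G) with $\kappa=1-\gamma$, and Lemma 5 completes the proof. □

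The argument of Corollary 1 applies to these sequences without change.

**Corollary 2** *Unless P = NP, the following statements hold already for one leader variable.*

- (i) *For fixed $0<\gamma<1$, no polynomial-time algorithm approximates the strong-weak model using oracles for the optimistic, the pessimistic and all $\alpha$-pessimistic models.*
- (ii) *For fixed $0<\alpha<1$, no polynomial-time algorithm approximates the $\alpha$-pessimistic model using oracles for the max–min problem and for all strong-weak models, $0\le\gamma\le1$.*

## 5 When an oracle does help

The dimension of the reaction sets in Theorem 1 cannot be lowered, since all strong-weak models coincide when the response is unique. The two constructions do differ in one respect. The segments of follower (6) are all parallel, whereas the direction $(z(g_0),-z(g_0))$ in (4) changes with $x$. The next result explains this difference. In it, $n_1$ is arbitrary, and $r$ is the number of the follower's constraints including nonnegativity.

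**Proposition 1** *Fix $k$. Suppose that we are given a matrix $V$ with $k$ columns whose range contains $y-y'$ for all $x\in\mathbb X$ and all $y,y'\in H(x)$. Let $0\le\gamma'\le\gamma\le1$ and $\gamma>0$. Then $(\gamma',1)$-BLP can be solved in polynomial time with at most $(r+1)^k$ calls to an oracle for $(\gamma,1)$-BLP. All calls use the original follower and the original set $\mathbb X$.*

*Proof* Differences of optimal responses are orthogonal to $d_2$. By passing to a subspace of the range of $V$, we may assume that $d_2^\top V=0$. Write all $r$ constraints as $\bar Ax+\bar By\le\bar h$, and let $S(x,y)=\bar h-\bar Ax-\bar By$. For any $y\in H(x)$,

$$H(x)=\{y+V\xi:\ \bar BV\xi\le S(x,y)\}.$$

Let $\Omega$ be the set of vertices of the polyhedron

$$\{\omega\in\mathbb R^r_+:\ V^\top(d_1+\bar B^\top\omega)=0\},$$

which does not depend on $x$ or $y$. A vertex has at most $k$ nonzero entries and is determined by its support. So $|\Omega|\le(r+1)^k$, and $\Omega$ can be listed in polynomial time.

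Since $H(x)$ is nonempty and bounded, LP duality gives

$$\min_{y'\in H(x)}d_1^\top y'=\max_{\omega\in\Omega}e_\omega(x,y),\qquad\text{where } e_\omega(x,y)=d_1^\top y-\omega^\top S(x,y). \tag{11}$$

Each $e_\omega$ is affine, and its gradient in $y$ is orthogonal to the range of $V$. Therefore $e_\omega(x,\cdot)$ is constant on $H(x)$.

Put $\theta=\gamma'/\gamma$, so that $f_{\gamma',1}=\theta f_{\gamma,1}+(1-\theta)f_{0,1}$. Let $f^\omega$ be the function (1) with parameters $(\gamma,1)$ for the affine leader objective

$$c^\top x+\theta d_1^\top y+(1-\theta)e_\omega(x,y).$$

For any $y\in H(x)$ we have

$$f^\omega(x)=\theta f_{\gamma,1}(x)+(1-\theta)\big(c^\top x+e_\omega(x,y)\big).$$

By (11), $f_{\gamma',1}=\max_{\omega\in\Omega}f^\omega$. Each $f^\omega$ is maximized by one oracle call, because an additive constant does not affect the maximizers. The best of the resulting decisions is optimal. □

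Thus, unless P = NP, the segments in Theorem 1(i) cannot be confined to an efficiently computable subspace of bounded dimension. Theorem 1(ii) shows that Proposition 1 has no general counterpart for $\gamma'>\gamma$, even when $k=1$.

**Remark 2** The hard instances of [17] can be solved with the oracles of Corollary 1. In model (4) of that paper, all reaction sets are parallel to one line, so Proposition 1 applies with $k=1$. In model (5) of that paper, and in its notation, replace $v_i+u_i$ by $u_i-v_i$ in the leader's objective. The new objective is constant on each reaction set and equals the old optimistic value there. One pessimistic call therefore solves the optimistic problem.

**Remark 3** It is essential that the oracle keeps $d_2$ fixed. Suppose that the data are integral, and let $\Delta$ be the largest absolute value of a subdeterminant of $\bar B$. Let $P$ be a positive integer with $P\ge3\Delta\max\{\|d_1\|_1,\|d_2\|_1\}$. By [15, Lemma 6], for every $x$ the maximizers of $(Pd_2\pm d_1)^\top y$ over $Y(x)$ are exactly the lexicographic maximizers of $(d_2^\top y,\pm d_1^\top y)$. After this change of the follower's objective, one call to either oracle solves the original optimistic problem (sign $+$) or the original pessimistic problem (sign $-$).

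## 6 Concluding remarks

The complexity gap between the optimistic and the pessimistic models found in [17] does not depend on knowing too few solutions of the other model. A single sequence of followers can make either model easy for every leader while the other remains strongly NP-hard and inapproximable. One leader variable and one-dimensional ties suffice for this. The strong-weak and the $\alpha$-pessimistic models can likewise be hard when both classical models are easy for every leader.

We leave two questions open. The first is whether the tractable ranges in Theorem 1 can be extended past $\frac12$. For example, can a sequence of followers be tractable for all $\gamma\le0.9$ and hard for $\gamma=1$? The second is which of the separations survive when the oracle may also add leader variables or coupling constraints.
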